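# Resilient average consensus from few subnetworks: a threshold at connectivity $2f-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact average of the non-faulty agents of a network can be computed by running ordinary consensus in parallel on every subnetwork that omits at most $f$ of the $n$ agents. This uses order $n^f$ subnetworks. We ask how many are needed when each agent may combine the limits of its own runs. We consider undirected $(f+1)$-connected networks in which the values sent by each faulty agent converge to a constant.

If the subnetworks are chosen without knowing the network, $\binom nf$ of them are necessary. If they may depend on the network, each agent needs fewer than $3.5\,n^2$, whatever $f$ is. Our main result is a sharp connectivity threshold for each fixed $f\ge2$. Every $(2f-1)$-connected network needs only $n(\log n)^{O(1)}$ subnetworks in total, whereas for each $\kappa$ with $f+1\le\kappa\le 2f-2$, some $\kappa$-connected networks need $\Omega(n^2)$ at a single agent. Finally, every such scheme that tolerates one fault reveals all initial states to all agents when no fault occurs.

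## 1. Introduction

Distributed averaging underlies sensor fusion, load balancing and decentralized optimization. Its standard linear implementation is fragile, since one agent that holds a constant value eventually imposes that value on the whole network.

There are several routes to **resilience**. Mean-subsequence-reduced algorithms discard extreme values and reach agreement, but generally not on the average [3]. Exact averages can be obtained by decoding the transient of a linear iteration [4], by relaying individual values [5], or by monitoring neighbors with two-hop information [6].

Ramos, Silvestre, Teixeira and Pequito [1], building on [2], use only ordinary consensus runs and their limits. Each agent keeps one state for every set of at most $f$ excluded agents, and selects the state that excludes exactly the faulty ones. The price is an augmented state of dimension $\Theta(n^f)$ for fixed $f$.

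Selecting one state requires a subnetwork for every possible set of faults. However, an agent could also add and subtract the limits of several runs. We ask how many subnetworks are then needed.

The question is related to **covering** a graph by connected sets that avoid faults. Packings of connected dominating sets provide such sets when the connectivity is of order $f\log n$, and the logarithm is necessary for those packings [7]. Graph-constrained group testing provides them in rapidly mixing graphs [8] and, for edge faults, in expanders [9]. Replacement path coverings apply to all graphs, but have size roughly $L^f$ for paths of length $L$ [10]. These results do not give a near-linear family at constant connectivity. Moreover, our family must span the vector that defines the average, in addition to avoiding the faults.

The **main contribution** of this work is to determine the worst-case number of subnetworks per agent, up to logarithmic factors, for every fixed $f\geq 1$ and connectivity $\kappa\ge f+1$.

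| Subnetworks chosen | Connectivity | Subnetworks per agent, worst case | Result |
|---|---|---|---|
| without knowing the network | $\kappa=f+1$ | $\Theta(n^f)$ | Theorem 2 |
| knowing the network | $f+1\le\kappa\le 2f-2$ | $\Theta(n^2)$ | Theorems 3 and 4 |
| knowing the network | $\kappa\ge\max\{2f-1,\,f+1\}$ | between $n$ and $O(n\log^{4f^2}n)$ | Corollary 1 and Theorem 5 |

In particular, two faults can be tolerated at near-linear cost on every known 3-connected network. The lower bounds concern parallel consensus runs read through their limits. They do not apply to the different architectures of [4, 5, 6].

The near-linear construction uses sparse connectivity certificates [11] and the reduction step of Hind and Oellermann [12]. It also borrows the ideas of random contraction [14] and of choosing terminals at random [15].

## 2. Problem statement

Let $G=(V,E)$ be a synchronous network of $n$ agents with initial states $x\in\mathbb R^V$, and let $f\ge1$. An unknown set $F$ of at most $f$ agents is faulty. Each agent outside $F$ must compute
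$$
\bar x_F=\frac1{n-|F|}\sum_{j\notin F}x_j .
$$

A vertex set is *connected* if it is nonempty and induces a connected subgraph. A graph is *$\kappa$-connected* if it has more than $\kappa$ vertices and stays connected after deleting any fewer than $\kappa$ of them. We write $\mathbf 1_T$ for the indicator vector of $T$, and $e_v=\mathbf 1_{\{v\}}$.

**Assumption 1.** The network is undirected and $(f+1)$-connected, so $G-F$ is connected for every admissible $F$.

A *bank* $\mathcal B$ is a family of connected sets. For each $T\in\mathcal B$, fix a doubly stochastic matrix $A[T]$ with positive diagonal, whose off-diagonal entries are positive exactly on the edges inside $T$. In the *run* on $T$, each non-faulty $u\in T$ executes
$$
y_{u,T}^{(k+1)}=\sum_{j\in T}A[T]_{uj}\,y_{j,T}^{(k)},\qquad y^{(0)}_{u,T}=x_u. \tag{1}
$$
An agent that remembers its initial state is counted as running the subnetwork $\{u\}$. We adopt the fault model of [1].

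**Assumption 2.** For each $v\in F$ there is $\varphi_v\in\mathbb R$ such that, in every run, the values sent by $v$ converge to $\varphi_v$.

The *size* of a bank is $|\mathcal B|$. Its *load* is the largest number of members that contain one agent. The *exclusion bank* of [1] is $\{V\setminus S:|S|\le f\}$.

A bank is *sufficient* if, for every $F$ with $|F|\le f$ and every $u\notin F$, the limits of $y_{u,T}^{(k)}$ over the members $T\ni u$ determine $\bar x_F$. We seek sufficient banks of small size and load.

**Remark 1.** This definition allows an arbitrary decoding rule, even one that knows $F$, which only strengthens the lower bounds. Algorithm 1 below does not need to know $F$.

## 3. Resilient average consensus from few subnetworks

Section 3.1 characterizes sufficient banks and turns each of them into a protocol. Section 3.2 treats unknown networks, Section 3.3 the quadratic regime, and Section 3.4 the near-linear regime.

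### 3.1 Design to achieve the exact average

Call $T$ *clean* if $T\cap F=\emptyset$. The first result is standard, and corresponds to Lemmas 1 and 2 of [1].

**Lemma 1.** *A clean run converges to $\mathbf 1_T^\top x/|T|$. In any other run, the non-faulty states converge to limits that depend on $(\varphi_v)_{v\in F}$ but not on $x$.*

*Proof.* The matrix $A[T]$ is primitive and doubly stochastic, which gives the first claim.

Otherwise, the non-faulty states satisfy $y^{(k+1)}=Qy^{(k)}+Q'\phi^{(k)}$, where the faulty values $\phi^{(k)}$ converge to $\varphi$. The matrix $Q$ is a proper principal submatrix of an irreducible stochastic matrix, so its spectral radius is below one. Hence $y^{(k)}\to(I-Q)^{-1}Q'\varphi$. ∎

**Lemma 2.** *A bank is sufficient if and only if, for all $|F|\le f$ and $u\notin F$,*
$$
\mathbf 1_{V\setminus F}\in\operatorname{span}\{\mathbf 1_T:\ T\in\mathcal B,\ u\in T,\ T\cap F=\emptyset\}. \tag{2}
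$$

*Proof.* If (2) holds, Lemma 1 expresses $\bar x_F$ as a linear combination of limits held by $u$.

If it fails, choose $z$ orthogonal to the span but not to $\mathbf 1_{V\setminus F}$. Let the faulty agents send zero. The initial vectors $0$ and $z$ then give $u$ the same limits, but have different values of $\bar x_F$. ∎

To recognize the clean runs, the agents execute each run twice with different initial states.

> **Algorithm 1: Combine_States** (agent $u$)
>
> 1. For each $T\ni u$, execute (1). Also execute a second copy $y'_{u,T}$, initialized at $x_u+1$.
> 2. At iteration $k$, accept $T$ if $y'^{(k)}_{u,T}-y^{(k)}_{u,T}>1/2$. Let $S$ be the union of the accepted sets.
> 3. Initially, and whenever the accepted family changes, solve $\sum_{T\text{ accepted}}\alpha_T\mathbf 1_T=\mathbf 1_S$.
> 4. Output $|S|^{-1}\sum_{T\text{ accepted}}\alpha_T|T|\,y^{(k)}_{u,T}$. If $S$ is empty or the system has no solution, output $0$.

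**Theorem 1 (Soundness).** *Under Assumptions 1 and 2, with a sufficient bank, the output of every non-faulty agent converges to $\bar x_F$, for every $x$.*

*Proof.* By Lemma 1, the difference in step 2 tends to $1$ if $T$ is clean and to $0$ otherwise. Eventually, therefore, exactly the clean members containing $u$ are accepted. By (2), their union is $V\setminus F$ and the system in step 3 is solvable. Lemma 1 then gives the limit of the output. ∎

**Corollary 1 (Linear load and loss of privacy).** *In a sufficient bank, every agent belongs to at least $n$ members. When no agent is faulty, every agent can compute all of $x$ from its own limits.*

*Proof.* Apply (2) with $F=\emptyset$ and with $F=\{v\}$ for each $v\ne u$. The indicators of the members containing $u$ span $\mathbf 1_V$ and every $e_v$ with $v\ne u$. Hence they span $\mathbb R^V$. Without faults, all these runs are clean. ∎

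For $f=1$, the exclusion bank has load $n$ and is therefore optimal.

**Remark 2.** The noise injected in [1] is later withdrawn and leaves the clean limits unchanged, so Corollary 1 applies to that protocol. Without faults, any $u\ne v$ obtains
$$
x_v=n\,y^{(\infty)}_{u,V}-(n-1)\,y^{(\infty)}_{u,V\setminus\{v\}}.
$$
The privacy argument of [1, Corollary 1] examines each subnetwork separately. For $f\ge1$, its conclusion fails once their limits are combined.

### 3.2 Design without knowledge of the network

Suppose that a family $\mathcal A$ of subsets of $V$ is fixed before the edges are known. On a given network, it produces the bank of all connected components of its members. In this setting the exclusion bank is asymptotically optimal for fixed $f$.

**Theorem 2 (Unknown network).** *Let $n\ge f+2$. If $\mathcal A$ produces a sufficient bank on every $(f+1)$-connected network on $V$, then $\mathcal A$ contains all $\binom nf$ sets of size $n-f$.*

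*Proof.* Fix $F$ with $|F|=f$, and fix $a\in F$. Arrange $(V\setminus F)\cup\{a\}$ in a cycle, and join each of the other $f-1$ agents to everyone. This network is $(f+1)$-connected.

Deleting $F$ leaves a path, say with ends $u$ and $v$. By (2), some clean run contains both $u$ and $v$, so it is the whole path. This run is a component of some member of $\mathcal A$. Every agent of $F$ is adjacent to the path, so that member equals $V\setminus F$. ∎

### 3.3 Design to achieve a quadratic load

From now on, the bank may depend on the network.

**Theorem 3 (Quadratic upper bound).** *Every $(f+1)$-connected network has a sufficient bank of size at most $3(f+1)\binom n2+n$ and load at most*
$$
3\binom{n-1}2+2(f+1)(n-1)+1<\tfrac72n^2 .
$$

*Proof.* For each pair $\{u,v\}$, Menger's theorem gives $f+1$ internally disjoint paths from $u$ to $v$. For each such path, with vertex set $P$, include $P$, $P\setminus\{u\}$ and $P\setminus\{v\}$. Include all singletons as well.

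If $u,v\notin F$, one of their paths is clean, and $e_v=\mathbf 1_P-\mathbf 1_{P\setminus\{v\}}$. Together with the singleton $\{u\}$, this proves (2).

An agent lies in at most three sets for each pair that does not contain it, and in at most $2(f+1)$ sets for each pair that does. The last inequality follows from $f+1\le n-1$. ∎

Below connectivity $2f-1$, the exponent cannot be improved. There, $f-1$ faults can open a ring at any position, and the remaining fault forces linearly many runs for each position.

**Theorem 4 (Quadratic lower bound).** *Let $f+1\le\kappa\le2f-2$ and $n\ge\kappa+2$. There is a $\kappa$-connected network on $n$ agents in which every sufficient bank has load at least*
$$
\frac{(n-f+1)^2}{2(\kappa-f+1)} .
$$

*Proof.* Put
$$
r=\kappa-f+1,\qquad h=f-1-r\ge0,\qquad s=n-h,\qquad d=s-r=n-f+1.
$$
Place $s$ agents on the ring $\mathbb Z_s$, and join those at ring distance at most $r$. Add $h$ hubs, each joined to every other agent. Disconnecting the ring requires deleting two disjoint intervals of $r$ agents. Since $2r+h=\kappa$, the network is $\kappa$-connected.

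For $i\in\mathbb Z_s$, let $D_i=\{i,i+1,\dots,i+d-1\}$, and say that $i+t$ has *position* $t$ in $D_i$. Adjacent agents of $D_i$ have positions that differ by at most $r$. The complement of $D_i$ consists of the hubs and the $r$ predecessors of $i$, so it has $f-1$ agents. Given a sufficient bank, let
$$
\mathcal B_i=\{T\in\mathcal B: i\in T\subseteq D_i\}.
$$

These families are pairwise disjoint. Indeed, suppose that $T\in\mathcal B_i$ contains the agent $i'$ of position $t\geq 1$. A path in $T$ from $i$ to $i'$ visits a position in $[t-r,t-1]$. Thus $T$ contains one of the $r$ predecessors of $i'$, and $T\notin\mathcal B_{i'}$.

Now apply (2) at $u=i$, with fault sets $V\setminus D_i$ and $(V\setminus D_i)\cup\{j\}$ for $j\in D_i\setminus\{i\}$. It follows that the indicators of $\mathcal B_i$ span $\mathbb R^{D_i}$.

Let $\pi(T)$ be the largest position in $T$. Projecting onto the positions $t,\dots,d-1$ shows that at least $d-t$ members of $\mathcal B_i$ have $\pi(T)\ge t$. Connectedness gives $|T|\ge(\pi(T)+1)/r$. Therefore
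$$
\sum_{T\in\mathcal B_i}|T|\ \ge\ \frac1r\sum_{t=0}^{d-1}(d-t)\ \ge\ \frac{d^2}{2r}.
$$
Sum over the $s$ disjoint families. All their members lie among the $s$ ring agents, so some agent belongs to at least $d^2/(2r)$ of them. ∎

With $\kappa=f+1$, Theorems 3 and 4 determine the worst-case load up to an absolute constant for all $3\le f\le n/2$.

### 3.4 Design to achieve a near-linear size

Throughout this subsection,
$$
f\ge2,\qquad \kappa=2f-1,\qquad \ell=1+\log_2n .
$$
All graphs have at most $n$ vertices. The positive constants $c_1,c_2,c_3$, and those hidden in $O(\cdot)$, depend only on $f$. We use two published results.

**Sparse certificates** [11]. Every $\kappa$-connected graph has a $\kappa$-connected spanning subgraph that is a union of $\kappa$ forests.

**Reduction step** ([12]; see [13, Theorem 1.3]). Suppose that some vertices of a graph are designated as terminals, and that any two terminals are joined by $\kappa$ paths that pairwise share no edge and no non-terminal. For any edge between two non-terminals, either deleting it or contracting it preserves this property.

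A *demand* is a triple $(u,v,F)$ with $u,v\notin F$, where $u=v$ is allowed. A connected set *serves* the demand if it contains $u$ and $v$ and avoids $F$. We will show that polylogarithmically many connected sets serve all demands, apart from those of a near-linear number of fault sets.

For $0\le g<f$, let $p_g\le 1$ be the largest number with the following property. In every $\kappa$-connected graph, for any nonnegative weights on the demands with $|F|\le g$, some connected set serves at least a fraction $p_g$ of the total weight. The whole vertex set shows that $p_0=1$.

We will reduce the number of faults one at a time, using the following structure. A *frame* in a graph is a collection of pairwise disjoint connected sets, each called a *block* or a *link*, with at least one block. A link *touches* a block if an edge joins them. We require that:

- every link touches some block;
- after deleting any fewer than $\kappa$ links, any two blocks are joined by an alternating sequence of blocks and links in which consecutive terms touch.

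**Lemma 3.** *Let $1\le g\le f$, and consider weighted demands in a graph with a frame. Suppose that, in each demand, $u$ and $v$ lie in blocks, while $F$ meets no block and at most $g-1$ links. Then some connected set serves at least a fraction $p_{g-1}$ of the weight.*

*Proof.* If there is only one block, it serves every demand. Otherwise, every block touches at least $\kappa$ links.

Form a graph $J$ whose vertices are the blocks and links. Join each link to the blocks it touches, and join two links if they touch a common block. After deleting fewer than $\kappa$ vertices of $J$, the remaining links are connected to each other by the frame property, and every remaining block is adjacent to one of them. Thus $J$ is $\kappa$-connected.

Map each demand to the demand of $J$ formed by the blocks of $u$ and $v$ and the links that meet $F$. Some connected set $K'$ of $J$ serves a fraction $p_{g-1}$ of the weight.

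In the original graph, take the union of the members of $K'$ and of all blocks touched by its links. This union is connected. Since the fault sets meet no block, it serves every demand whose image is served by $K'$. ∎

The next result produces a frame with few links.

**Lemma 4.** *Let $W\subsetneq V(H)$ be an independent set in a graph $H$. Suppose that $H-Y$ is connected for all $Y\subseteq W$ with $|Y|<\kappa$. Let $R$ contain each vertex of $W$ independently with probability $q\in(0,1)$.*

*Then there is a set $B\subseteq R$, depending on $R$, such that the components of $H-R$ as blocks and the singletons of $B$ as links form a frame, and*
$$
\mathbb E|B|\le\kappa\,|V(H)|\,q^{\kappa/2}.
$$

*Proof.* Since $W$ is independent, for every $R\subseteq W$ the components of $H-R$ and all the singletons of $R$ form a frame. Let $\gamma$ be the number of these components.

Start from $R=W$, and let each vertex leave $R$ at an independent exponential time of rate one. At time $\ln(1/q)$, the set $R$ has the stated distribution. If $a\in R$ touches $\rho_a\ge1$ components, its departure lowers $\gamma$ by $\rho_a-1$.

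When $\gamma\ge2$, every component touches at least $\kappa$ vertices $a\in R$ with $\rho_a\ge2$, because deleting those vertices separates it from the other components. Consequently,
$$
\sum_{a\in R}(\rho_a-1)\ \ge\ \frac12\sum_{a:\,\rho_a\ge2}\rho_a\ \ge\ \frac\kappa2(\gamma-1).
$$
This also holds when $\gamma=1$. Hence $\frac{d}{dt}\mathbb E[\gamma-1]\le-\frac\kappa2\,\mathbb E[\gamma-1]$, and at time $\ln(1/q)$ we obtain
$$
\mathbb E[\gamma-1]\le|V(H)|\,q^{\kappa/2}.
$$

It remains to discard links. Any set of links partitions the blocks into connected classes. For $i=1,\dots,\kappa$, let $B_i$ be a minimal subset of $R\setminus(B_1\cup\dots\cup B_{i-1})$ that induces the same partition as that whole set. Then $|B_i|\le\gamma-1$. Put $B=\bigcup_iB_i$, which satisfies the bound on $\mathbb E|B|$.

Suppose that deleting $Y\subseteq B$, with $|Y|<\kappa$, splits the blocks into two nonempty sides that no link of $B\setminus Y$ joins. Some link of $R\setminus Y$ joins the sides, and it lies outside $B$. This link was available at every stage, so each $B_i$ contains a link joining the sides. These $\kappa$ distinct links all lie in $Y$, a contradiction. ∎

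The threshold arises as follows. A fault set of size $g$ lies in $R$ with probability $q^g$, while the links that must be kept have density about $q^{\kappa/2}$. This suffices when $g<\kappa/2$. If the weight is spread over many more than $n$ fault sets, we gain one more factor $q$. The condition then becomes $g<\kappa/2+1$, which allows $g=f$.

**Lemma 5.** *There are constants $c_1\le 1$ and $c_2$ with the following property. Let $\mu$ be a probability distribution on demands with $|F|=g$ in a $\kappa$-connected graph $G$. Suppose that either*

*(a) $1\le g\le f-1$, or*

*(b) $g=f$ and each fault set has total weight at most $1/(c_2\,n\,\ell^{4f^2})$.*

*Then some connected set serves weight at least $c_1\ell^{-(2g+1)}p_{g-1}$.*

*Proof.* We discard demands in several steps, and never renormalize the weights.

*Step 1: restriction to one scale.* Order the vertices $a_1,a_2,\dots$ so that $\mu(a_i\in F)$ is nonincreasing. These numbers sum to $g$, so $\mu(a_i\in F)\le g/i$. The *pivot* of a demand is the vertex of $F$ with the largest index.

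For some power of two $m$, the demands whose pivot has index in $[m,2m)$ have weight at least $1/\ell$. Keep only these. Then
$$
\text{there are at most } m \text{ pivots, each carrying weight at most } g/m. \tag{3}
$$
Let $X$ consist of the first $\min\{2m+\kappa,|V(G)|\}$ vertices. It contains every remaining fault set, and $\kappa<|X|\le(\kappa+2)m$.

Join two vertices of $X$ if $G$ has a path between them with no interior vertex in $X$. The resulting graph is $\kappa$-connected, since any path of $G$ between vertices of $X$ can be shortened to its vertices in $X$. Let $H$ be a $\kappa$-connected spanning subgraph of it that is a union of $\kappa$ forests. Orienting each forest towards its roots gives an orientation of $H$ with out-degrees at most $\kappa$.

In each demand, replace $u$ by the first vertex of $X$ on a path of $G-F$ from $u$ to $X\setminus F$. Do the same for $v$. It suffices to serve the modified demands in $H$. Indeed, if $K$ is connected in $H$, add to it all components of $G-X$ adjacent to $K$. The result is connected in $G$, and it serves every original demand whose modification is served by $K$.

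*Step 2: random marking.* The *guards* of a demand are $u$, $v$, all out-neighbors of $F$ outside $F$, and one neighbor outside $F$ of each vertex of $F$. The latter exist because $H$ has minimum degree at least $\kappa>f$. Together, $F$ and its guards comprise at most $f(\kappa+2)+2$ vertices.

Mark each vertex independently with probability $1/2$. Keep a demand if all of $F$ is marked and none of its guards is. Set
$$
M=2^{-f(\kappa+2)-3}/\ell .
$$
Some marking keeps weight at least $2M$. Fix it, let $U$ be the union of the fault sets of the kept demands, and call the vertices of $X\setminus U$ *terminals*. All vertices of $U$ are marked, so:

1. the vertices $u,v$ of each kept demand are terminals;
2. every vertex of $U$ has a terminal neighbor;
3. if $a\to a'$ is an edge inside $U$, every kept fault set containing $a$ also contains $a'$.

The third property holds because $a'$ would otherwise be a marked guard.

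*Step 3: elimination of the edges inside $U$.* By Menger's theorem, the reduction step applies to $H$. Apply it until no edge joins two non-terminals. This partitions $U$ into *clusters*, each connected by the edges of $H$ that were contracted. Expanding the clusters again gives the following property.

$(\ast)$ After deleting any fewer than $\kappa$ clusters, any two terminals are joined by a path of $H$ whose edges inside $U$ are all contracted edges.

By $(\ast)$ and property 2, the components of $H-U$ as blocks and the clusters as links form a frame.

Let $U_1$ be the set of tails of the contracted edges. By property 3, a fault set that meets $U_1$ has two vertices in one cluster, so it meets at most $g-1$ clusters. If such demands have weight at least $M$, Lemma 3 serves weight $Mp_{g-1}$, and we are done.

Otherwise, discard those demands. Weight at least $M$ remains, and all remaining fault sets lie in $W=U\setminus U_1$. Let $H'$ be $H$ with the edges inside $W$ deleted. Every contracted edge survives, since its tail is in $U_1$.

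Let $Y\subseteq W$ with $|Y|<\kappa$. Applying $(\ast)$ to the clusters that meet $Y$ shows that the terminals are connected to each other in $H'-Y$. By property 2, all of $H'-Y$ is connected. Thus Lemma 4 applies to $H'$ and $W$.

*Step 4: sampling.* Put
$$
C=f\kappa(\kappa+2),\qquad q=\Big(\frac M{8fC}\Big)^2,
$$
and take $R$ and $B$ from Lemma 4. Since $|X|\le(\kappa+2)m$ and $\kappa/2=f-\frac12$,
$$
\frac fm\,\mathbb E|B|\le C\,q^{f-1/2}. \tag{4}
$$

Call a demand *spoiled* if $F\subseteq R$ and its pivot is in $B$. We claim that we can discard weight at most $M/2$, independently of $R$, so that
$$
\mathbb E[\text{spoiled weight}]\le 2fC\,q^{g+1/2}=\tfrac14Mq^g. \tag{5}
$$

In case (a), nothing is discarded. By (3), the spoiled weight is at most $(g/m)|B|$. Since $f-\frac12\ge g+\frac12$, (4) gives (5).

In case (b), put $\tau=q^{2f+1}$. For a pivot $b$ and a vertex $a\ne b$, let $\nu_{ba}$ be the weight of the demands left after Step 3 that have pivot $b$ and $a\in F$. By (3),
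$$
\sum_a\nu_{ba}\le f^2/m.
$$
Call $a$ a *partner* of $b$ if $\nu_{ba}>\tau/m$. Each pivot has at most $f^2/\tau$ partners.

Discard every demand whose fault set consists of its pivot and $f-1$ partners of that pivot. Since $1/\tau=O(\ell^{4f+2})$, the number of such fault sets is at most
$$
n(f^2/\tau)^{f-1}=O\big(n\,\ell^{4f^2-2f-2}\big).
$$
By hypothesis (b), their total weight is at most $M/2$ if $c_2$ is large enough.

For each pivot $b$, define
$$
Z_b=\sum_{a\ne b,\ a\text{ not a partner of }b}\nu_{ba}\,\mathbb I[a\in R].
$$
Every remaining fault set with pivot $b$ contains a non-partner $a\neq b$. Hence the demands with pivot $b$ and $F\subseteq R$ have weight at most $Z_b$. By the independence of the sampling,
$$
\mathbb EZ_b\le \frac{qf^2}m,\qquad \operatorname{Var}Z_b\le\frac\tau m\sum_a\nu_{ba}\le\frac{\tau f^2}{m^2}.
$$

For every outcome, the spoiled weight is at most
$$
\sum_{\text{pivots }b\in B}Z_b\ \le\ \frac{qf^2}m|B|+\sum_{\text{pivots }b}|Z_b-\mathbb EZ_b| .
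$$
This inequality needs no independence between $B$ and the $Z_b$. By (3), (4) and the Cauchy–Schwarz inequality, its right side has expectation at most
$$
fCq^{f+1/2}+f\sqrt\tau\le2fCq^{f+1/2}.
$$
This proves (5) in case (b).

*Conclusion.* The demands with $F\subseteq R$ have expected weight at least $Mq^g/2$. By (5), for some outcome, weight at least $Mq^g/4$ has $F\subseteq R$ and pivot outside $B$.

In the frame of Lemma 4, these demands have $u$ and $v$ in blocks, and their fault sets meet no block and at most $g-1$ links. Lemma 3 therefore serves weight at least $Mq^gp_{g-1}/4$. Finally, $Mq^g$ is a positive constant times $\ell^{-(2g+1)}$. ∎

**Lemma 6.** *In every $\kappa$-connected graph on $n$ vertices, there are a family $\mathcal K$ of $O(\ell^{f(f+2)+2})$ connected sets and a family $\mathcal X$ of $O(n\ell^{4f^2})$ sets of size $f$ with the following property. Every demand with $|F|\le f$ and $F\notin\mathcal X$ is served by a member of $\mathcal K$.*

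*Proof.* Let $1\le g\le f-1$. In any weighting of the demands with $|F|\le g$, at least half of the weight has $|F|<g$, or at least half has $|F|=g$. Lemma 5(a) thus gives
$$
p_g\ge\tfrac12c_1\ell^{-(2g+1)}p_{g-1}.
$$
Since $\sum_{g=1}^f(2g+1)=f(f+2)$, there is $p=c_3\ell^{-f(f+2)}$ such that $p_{f-1}\ge p$ and Lemma 5(b) serves weight at least $p$.

There are at most $n^{f+2}$ demands with $|F|<f$. Repeatedly add to $\mathcal K$ a set that serves a fraction $p$ of those still unserved. After $O(\ell/p)$ steps, all are served.

For $|F|=f$, let $d_F\le n^2$ be the number of unserved demands with fault set $F$. Put
$$
\mathcal X=\{F:d_F>0\},\qquad \Phi=\sum_F\ln(1+d_F)\le|\mathcal X|\ln(1+n^2).
$$

Suppose that $|\mathcal X|\ge c_2n\ell^{4f^2}$. Choose $F\in\mathcal X$ uniformly, and then choose one of its unserved demands uniformly. Lemma 5(b), applied to this distribution, gives a connected set that serves a fraction $\sigma_F$ of the unserved demands of each $F\in\mathcal X$, with $\sum_F\sigma_F\ge p|\mathcal X|$.

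Add this set to $\mathcal K$. The term of $F$ in $\Phi$ decreases by
$$
\ln\frac{1+d_F}{1+d_F-\sigma_Fd_F}\ \ge\ \frac{\sigma_Fd_F}{1+d_F}\ \ge\ \frac{\sigma_F}2 .
$$
Thus $\Phi$ is multiplied by at most $1-p/(2\ln(1+n^2))$.

Initially $\Phi\le n^f\ln(1+n^2)$, and $\Phi\ge\ln2$ as long as $\mathcal X$ is nonempty. Hence, after $O(\ell^2/p)$ steps, $|\mathcal X|<c_2n\ell^{4f^2}$. ∎

We now assemble the bank.

> **Algorithm 2: Design_Bank** (executed in advance, knowing $G$)
>
> 1. Take $\mathcal K$ and $\mathcal X$ from Lemma 6.
> 2. For each $F\in\mathcal X$, include $V\setminus F$.
> 3. For each $K\in\mathcal K$, include $K$ and fix a spanning tree of $K$. For each edge of this tree, include both components obtained by deleting that edge.

**Theorem 5 (Near-linear size).** *For every $f\ge2$ there is a constant $C_f$ such that every $(2f-1)$-connected network on $n$ agents has a sufficient bank of size at most $C_f\,n(\log n)^{4f^2}$.*

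*Proof.* All sets included by Algorithm 2 are connected. There are at most $|\mathcal X|+2n|\mathcal K|$ of them. Since $f(f+2)+2\le4f^2$, this is the stated size.

We verify (2). If $F\in\mathcal X$, the member $V\setminus F$ suffices. Otherwise, fix $u,v\notin F$ and a set $K\in\mathcal K$ that serves $(u,v,F)$. Root its spanning tree at $u$, and let $K_w$ be the set of descendants of $w$, including $w$.

The sets $K$ and $K\setminus K_w$, for $w\ne u$, belong to the bank, contain $u$ and are clean. Hence every $\mathbf 1_{K_w}$ lies in the span in (2), and so does
$$
e_v=\mathbf 1_{K_v}-\sum_{w\text{ child of }v}\mathbf 1_{K_w}.
$$
Summing over $v\notin F$ proves (2). ∎

**Proposition 1 (Computational complexity).** *In Algorithm 1, an agent with $\delta$ neighbors that belongs to $\lambda$ members of the bank sends $2\lambda$ numbers and performs $O(\lambda\delta)$ arithmetic operations per iteration. At finitely many iterations, it performs $O(n^2\lambda)$ additional operations.*

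*Proof.* Each of the $2\lambda$ updates involves at most $\delta+1$ values. Step 3 is a linear system with $n$ equations and at most $\lambda$ unknowns. It is solved finitely many times, since the accepted family stabilizes. ∎

For fixed $f$, the cost per iteration is therefore eventually $O(\delta n^2)$ with the bank of Theorem 3, and $O(\delta n\log^{4f^2}n)$ with that of Theorem 5. The bound given in [1] is $O(fn^{2f})$.

## 4. Illustrative examples

### 4.1 Example I: three or ten faulty agents in a network of 100 agents

For $f=3$, the exclusion bank has load $\sum_{i\le3}\binom{99}i=161{,}800$. On any 4-connected network, Theorem 3 gives load at most $15{,}346$. On the ring in which each agent has two neighbors on each side, Theorem 4 shows that load at least $2{,}401$ is unavoidable.

For $f=10$, the exclusion bank has load above $10^{13}$. On any 11-connected network, Theorem 3 gives load at most $16{,}732$.

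### 4.2 Example II: two faulty agents in a wheel

A wheel consists of a hub $o$ joined to a cycle of $s=n-1\ge4$ agents. It is 3-connected, so for $f=2$ it lies exactly at the threshold. Here the families of Lemma 6 can be described directly.

Take $\lceil64\ln s\rceil$ independent uniformly random subsets of the cycle, and add $o$ to each. One such set contains two prescribed cycle agents and avoids two others with probability at least $1/16$. By a union bound over at most $s^4$ choices, some outcome serves all demands with $o\notin F$. The cycle itself serves those with $F=\{o\}$.

The exceptional fault sets are the $s$ pairs $\{o,a\}$. By the argument of Theorem 2, the complement of each such pair belongs to every sufficient bank. Steps 2 and 3 of Algorithm 2 give a bank of size $O(n\log n)$, compared with $\Theta(n^2)$ for the exclusion bank.

## 5. Conclusions

We studied how many parallel consensus runs are needed to recover the exact average of the non-faulty agents from their limits, when faulty values converge to constants. At connectivity $f+1$, order $n^f$ subnetworks are necessary if the network is unknown. If it is known, a quadratic load always suffices. For fixed $f\geq 3$, the worst-case load drops from quadratic to near-linear exactly at connectivity $2f-1$, and for $f\le2$ it is near-linear on every admissible network. No sufficient bank keeps the initial states private in a fault-free execution.

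The constant and the logarithmic exponent in Theorem 5 are large, so that bound is asymptotic. We do not know whether any logarithmic factor is necessary, or how efficiently the agents could construct a near-linear bank themselves.
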